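# Online Coordinate Descent for Sparse Signals: The Exact Excitation Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online coordinate descent (OCD) tracks the Lasso with one soft-thresholding step per datum. Its strong consistency is known when the normalized Gram matrix of the regressors has a positive definite limit. This paper determines how much excitation is really needed. Suppose that each of the $P$ regressor entries has nonvanishing power, and that the smallest eigenvalue of the Gram matrix grows at least as $N^\gamma$ with the sample size $N$. Feedback and nonstationarity are allowed. Cyclic OCD with a suitably small penalty is strongly consistent for all such data if and only if $\gamma>(1-\sin(\pi/P))/4$. Above this threshold, a convergence rate is established whose exponent equals that of least squares for $\gamma\ge1/2$, and cannot be improved for $\gamma<1/2$ and $P\ge3$. At and below the threshold, bounded deterministic regressors can make the iterates unbounded with probability one, although the batch Lasso converges. Reversing the update order in every other cycle removes the threshold at no extra cost, and yields consistency under the logarithmic condition of Lai and Wei.**

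***Index Terms*—Adaptive algorithms, coordinate descent, Lasso, nonpersistent excitation, strong consistency.**

## I. Introduction

Sparse regression models often have to be fitted while the data are still arriving, which leaves no time to solve a Lasso problem per sample. Angelosante, Bazerque, and Giannakis [1] proposed to minimize the current Lasso cost over a single coordinate per datum, visiting the coordinates cyclically. Recursions of this kind are used, for instance, in wind power forecasting [2]. The main convergence result [1, Prop. 4] states that this online coordinate descent (OCD) is strongly consistent when the Gram matrix divided by $N$ has a positive definite limit, the sample correlation of noise and regressors vanishes, and the penalty is $o(N)$.

The first hypothesis is a form of persistent excitation. It fails when a feedback loop settles or a probing signal is faded out, because the regressors then become nearly collinear. Least squares (LS) tolerates this well. Lai and Wei [3] showed that it is consistent once the smallest eigenvalue of the Gram matrix outgrows the logarithm of the largest.

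Later work on sparse estimation follows two lines. The first retains inexpensive, inexact updates, but assumes stationary data. It includes the parallel scheme of [4], analyzed for independent and identically distributed (i.i.d.) regressors with positive definite covariance. It also includes the online hard thresholding of [5], which covers high dimensions under sparse strong convexity. The second line allows weak excitation, but needs an exact solver. The reweighted Lasso of [6] requires, in the scaling used here, a smallest eigenvalue of order beyond $N^{2/3}$. The method of [7] reaches the Lai–Wei condition by thresholding the recursive LS (RLS) estimate. These results do not decide whether one coordinate step per datum can keep up with a cost whose condition number diverges.

The present paper settles this question for polynomial excitation. With the smallest eigenvalue at least of order $N^\gamma$, the unmodified algorithm of [1] is guaranteed to converge exactly when

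$$\gamma>\frac{1-\sin(\pi/P)}{4}.$$

In particular, growth as $N^{1/4}$ suffices in every dimension, and no smaller exponent does. The obstruction comes from the one-directional order of the updates. A back-and-forth order attains the Lai–Wei condition without an exact solver.

Section II states the problem. Section III treats the cyclic order, Section IV the back-and-forth order, and Section V concludes. The proofs are in the appendices.

*Notation.* Boldface letters denote vectors and matrices, with entries $x(p)$ and $R(p,p')$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\mathbf x\|_{\mathbf A}^2:=\mathbf x^T\mathbf A\mathbf x$, $\dagger$ denotes the pseudo-inverse, and $[t]_+:=\max(t,0)$. The $p$th canonical vector is $\boldsymbol\delta_p$, the all-ones vector is $\mathbf 1$, and $\mathrm i:=\sqrt{-1}$. Positive constants $c,C$ may change between occurrences. In almost sure statements they may depend on the realization.

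## II. Preliminaries and Problem Statement

Fix $P\ge2$. An unknown $\mathbf x_o\in\mathbb R^P$ is observed through

$$y_n=\mathbf h_n^T\mathbf x_o+v_n,\qquad n=1,2,\ldots\tag{1}$$

Define

$$\mathbf R_N:=\sum_{n\le N}\mathbf h_n\mathbf h_n^T,\qquad \mathbf r_N:=\sum_{n\le N}y_n\mathbf h_n,\qquad \mathbf s_N:=\sum_{n\le N}v_n\mathbf h_n,\tag{2}$$

and let $m_N$ be the smallest eigenvalue of $\mathbf R_N$. The cost at time $N$ is

$$\tfrac12\mathbf x^T\mathbf R_N\mathbf x-\mathbf x^T\mathbf r_N+\lambda_N\sum_{p=1}^Pw_N(p)|x(p)|,\tag{3}$$

where $\lambda_N\ge0$ and the weights $w_N(p)\in[0,1]$ may depend on the data. This covers both the time-weighted and the time- and norm-weighted Lasso of [1] with infinite window.

Starting from $\hat{\mathbf x}_0=\mathbf 0$, OCD minimizes (3) at time $N$ over one coordinate $p=p_N$:

$$\hat x_N(p)=\frac{\operatorname{sgn}(r)\,[|r|-\lambda_Nw_N(p)]_+}{R_N(p,p)},\qquad r:=r_N(p)-\sum_{p'\ne p}R_N(p,p')\hat x_{N-1}(p').\tag{4}$$

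The other coordinates are unchanged, and the step is skipped if $R_N(p,p)=0$. *Cyclic OCD* repeats the order $1,\ldots,P$. The optimality condition for (4) is

$$[\mathbf R_N(\hat{\mathbf x}_N-\mathbf x_o)](p_N)=s_N(p_N)-\lambda_N\theta_N,\qquad|\theta_N|\le1,\tag{5}$$

with $\theta_N=w_N(p_N)\operatorname{sgn}\hat x_N(p_N)$ whenever $\hat x_N(p_N)\neq0$.

The following conditions are understood to hold with probability (w.p.) 1.

**(a1)** $0<\liminf R_N(p,p)/N\le\limsup R_N(p,p)/N<\infty$ for every $p$.

**(a2)** $\liminf m_N/N^\gamma>0$ for a given $\gamma\in(0,1]$.

**(a3)** $\|\mathbf h_N\|=O(N^\delta)$ for every $\delta>0$.

**(a4)** For some filtration $\{\mathcal F_n\}$, the regressor $\mathbf h_n$ is $\mathcal F_{n-1}$-measurable, and $\{v_n\}$ is a martingale difference sequence with $\sup_n\mathrm E[|v_n|^{2+\kappa}\mid\mathcal F_{n-1}]<\infty$ for some $\kappa>0$.

Condition (a1) is the customary scaling of the columns in Lasso problems, and does not restrict their correlation. Condition (a3) admits bounded and uniformly sub-Gaussian regressors, while (a4) allows feedback.

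Under (a1) and (a4), if $\mathbf R_N$ is eventually invertible, then w.p. 1

$$\mathbf s_N^T\mathbf R_N^{-1}\mathbf s_N=O(\log N),\qquad\sum_{n\le N}v_n^2=O(N).\tag{6}$$

The first bound is [3, Lemma 1]. The second follows from Chow's martingale strong law [8, Th. 2.18]. By its optimality conditions, the exact minimizer $\mathbf x_N^\star$ of (3) therefore satisfies

$$\|\mathbf x_N^\star-\mathbf x_o\|=O\left(\sqrt{\frac{\log N}{m_N}}+\frac{\lambda_N}{m_N}\right).\tag{7}$$

The problem is to find how much of (7) survives when exact minimization is replaced by (4).

## III. Cyclic OCD Under Weak Excitation

The answer involves the constants

$$\varsigma:=\sin\frac\pi P,\qquad\gamma_P:=\frac{1-\varsigma}4,\qquad a_P:=\frac{1-\varsigma}{2(1+\varsigma)}\tag{8}$$

and the exponent

$$\rho:=\frac\gamma2-a_P\Big[\frac12-\gamma\Big]_+=\min\left\{\frac\gamma2,\ \frac{\gamma-\gamma_P}{1+\varsigma}\right\}.\tag{9}$$

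### A. Consistency and Rate of Convergence

The first result makes no probabilistic assumption. Let $b_N:=1+\max_{n\le N}\|\mathbf h_n\|$ and $\bar\lambda_N:=\max_{n\le N}\lambda_n$, and measure the noise by

$$\nu_N:=1+\max_{n\le N}\|\mathbf s_n\|_{\mathbf R_n^\dagger}+\min\Big\{N^{-\gamma/2}\max_{n\le N}\|v_n\mathbf h_n\|,\ \Big(\frac1N\sum_{n\le N}\|v_n\mathbf h_n\|^2\Big)^{1/2}\Big\}.\tag{10}$$

**Proposition 1.** *Consider any data sequence satisfying (a1), (a2), and $b_N^2=o(N^\gamma)$. For every $a>a_P$, as $N\to\infty$ through multiples of $P$, cyclic OCD obeys*

$$\|\hat{\mathbf x}_N-\mathbf x_o\|=O\left(\big(1+b_NN^{1/2-\gamma}\big)^a\Big(\frac{\nu_N}{N^{\gamma/2}}+\frac{\bar\lambda_N}{N^\gamma}\Big)\right).\tag{11}$$

The proof is in Appendix A. The second factor in (11) corresponds to the batch error (7), and the first is the price of the cyclic updates. Other values of $N$ need no separate treatment, since each entry of $\hat{\mathbf x}_N$ equals its value at the preceding or the following multiple of $P$.

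**Remark 1.** Proposition 1 contains [1, Prop. 4]. Indeed, suppose that $\mathbf R_N/N\to\mathbf R_\infty\succ\mathbf 0$, $\mathbf s_N/N\to\mathbf 0$, and $\lambda_N/N\to0$. Differencing gives $b_N^2=o(N)$ and $\|v_N\mathbf h_N\|=o(N)$. With $\gamma=1$, it follows that $\nu_N=o(\sqrt N)$, so (11) tends to zero.

Under (a1)–(a4), the bounds (6) show that $b_N$ and $\nu_N$ are $O(N^\delta)$ for every $\delta>0$. Taking $a$ close to $a_P$ in (11) proves the following.

**Proposition 2.** *Let (a1)–(a4) hold, and let $\lambda_N=O(N^\ell)$ with $\ell\ge0$. For every $\delta>0$, cyclic OCD satisfies w.p. 1*

$$\|\hat{\mathbf x}_N-\mathbf x_o\|=O\big(N^{-\rho+[\ell-\gamma/2]_++\delta}\big).\tag{12}$$

*In particular, it is strongly consistent if $\gamma>\gamma_P$ and $\ell\le\gamma/2$.*

For $\gamma\ge1/2$, the exponent in (12) is that of the batch bound (7). For $\gamma<1/2$ and $P\ge3$ it is worse, and the next result shows that this loss really occurs.

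### B. Inconsistency at and Below the Threshold

**Proposition 3.** *Let $P\ge3$ and $0<\gamma<1/2$. There is a bounded deterministic regressor sequence satisfying (a1) and (a2) such that, with i.i.d. $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$, cyclic OCD has the following properties.*

*i) For every $\mathbf x_o$, every choice of weights, and every $\lambda_N=O(N^\ell)$ with $0\le\ell<\gamma/2$,*

$$\limsup_{N\to\infty}N^\rho\|\hat{\mathbf x}_N-\mathbf x_o\|=\infty\quad\text{w.p. 1.}\tag{13}$$

*Thus the iterates are unbounded if $\gamma\le\gamma_P$.*

*ii) If $\gamma\le\gamma_P$, the weights equal one, and $\mathbf x_o$ has no zero entry, then $\operatorname{Prob}[\hat{\mathbf x}_N\to\mathbf x_o]=0$ for every deterministic sequence $\{\lambda_N\}$.*

Appendix B constructs the regressors. On the data of part i), both LS and the exact Lasso converge by (7). Since $\gamma_2=0$, Propositions 2 and 3 together give the main result.

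**Corollary 1.** *Let $P\ge2$, $0<\gamma\le1$, and $\lambda_N=O(N^\ell)$ with $0\le\ell<\gamma/2$. Cyclic OCD is strongly consistent for all data satisfying (a1)–(a4) if and only if $\gamma>(1-\sin(\pi/P))/4$.*

Some values of the threshold are listed below.

| $P$ | 2 | 3 | 4 | 6 | 30 | 128 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\gamma_P$ | 0 | 0.033 | 0.073 | 0.125 | 0.224 | 0.244 | 1/4 |

**Remark 2.** Part ii) extends to sparse vectors supported on the first $P_1\ge3$ coordinates, provided that $\gamma\le\gamma_{P_1}$. Use the $P_1$-dimensional regressors, padded with zeros, during the first $P_1$ instants of each cycle, and use $\mathbf h_n=\boldsymbol\delta_{p_n}$ otherwise. Then $\mathbf R_N$ is block diagonal, and the first $P_1$ coordinates follow the recursion of part ii).

## IV. Symmetric OCD

### A. Removing the Threshold

The divergence in Proposition 3 is driven by the skew-symmetric part of the triangular matrix associated with a sweep. A forward sweep followed by a backward one has a symmetric preconditioner, as in the classical symmetric Gauss–Seidel method [9]. This suggests Algorithm 1.

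**Algorithm 1: Symmetric OCD**

Set $\hat{\mathbf x}_0=\mathbf 0$. For $N=1,2,\ldots$:

- S1. Add the new datum to $\mathbf R_N$ and $\mathbf r_N$.
- S2. Take the next index $p_N$ from the periodic list $1,2,\ldots,P,P,\ldots,2,1$.
- S3. Update coordinate $p_N$ by (4).

**Proposition 4.** *Let (a1) and (a4) hold. Suppose that, w.p. 1, the regressors are bounded, $m_N/\log N\to\infty$, and $\lambda_N/m_N\to0$. Then Algorithm 1 is strongly consistent, and w.p. 1*

$$\|\hat{\mathbf x}_N-\mathbf x_o\|=O(\varepsilon_N),\qquad\varepsilon_N:=\max_{N/3\le n\le N}\left(\sqrt{\frac{\log n}{m_n}}+\frac{\lambda_n}{m_n}\right).\tag{14}$$

The proof is in Appendix C. The excitation condition is that of Lai and Wei, and (14) is the batch bound (7) maximized over the recent past.

### B. Complexity and Support Recovery

Algorithm 1 performs the same operations per datum as cyclic OCD. Its cost is $O(P)$ given $\mathbf R_N$ and $\mathbf r_N$, and $O(P)$ overall for sliding regressors [1, Sec. IV-C].

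The support can be found by thresholding the output, as done for RLS in [7]. If $\tau_N\to0$ and the estimation error is $o(\tau_N)$, then $\{p:|\hat x_N(p)|>\tau_N\}$ equals the support of $\mathbf x_o$ for all large $N$. For cyclic OCD with $\gamma>\gamma_P$ and $\ell\le\gamma/2$, one can take $\tau_N=1/\log N$. For Algorithm 1, any $\tau_N\to0$ with $\varepsilon_N=o(\tau_N)$ will do.

## V. Concluding Summary

Cyclic OCD needs neither ergodicity nor persistent excitation. Its critical excitation exponent is $(1-\sin(\pi/P))/4$, and consistency can fail at the critical value itself when $P\ge3$. Alternating the sweep direction lowers the requirement to the Lai–Wei condition. The results concern a time-invariant signal of fixed dimension under (a1), and the constants depend on $P$. Forgetting factors and greedy coordinate selection are not covered.

## Appendix A
## Proof of Proposition 1

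There are five stages. The first expresses the error through a backward recursion and states the key bound on that recursion. The next three prove this bound, and the last one applies it.

### A. Dynamical System and Its Adjoint

As in [1, App. A], the updates are grouped into cycles and the penalty is treated as a bounded input. Cycle $k$ consists of the instants $\mathcal I_k:=\{(k-1)P+1,\ldots,kP\}$. Let $\mathbf e_k:=\hat{\mathbf x}_{kP}-\mathbf x_o$. Form the matrix whose $p$th row is that of $\mathbf R_{(k-1)P+p}$, and split it as $\mathbf L_k+\mathbf U_k$, with $\mathbf L_k$ lower triangular and $\mathbf U_k$ strictly upper triangular. For large $k$, (5) gives

$$\mathbf L_k\mathbf e_k+\mathbf U_k\mathbf e_{k-1}=\mathbf f_k,\qquad f_k(p):=s_n(p)-\lambda_n\theta_n,\quad n=(k-1)P+p.\tag{15}$$

Fix a large $K$, let $N=KP$, and let $J\le K/2$. Given $\mathbf z_0$, define $\mathbf z_1,\ldots,\mathbf z_J$ by

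$$\mathbf L_{K-j-1}^T\mathbf z_{j+1}+\mathbf U_{K-j}^T\mathbf z_j=\mathbf 0.$$

Multiplying (15) for $k=K-j$ by $\mathbf z_j^T$ and telescoping yields

$$\mathbf z_0^T\mathbf L_K\mathbf e_K=\sum_{j=0}^{J-1}\mathbf z_j^T\mathbf f_{K-j}+\mathbf z_J^T\mathbf L_{K-J}\mathbf e_{K-J}.\tag{16}$$

For $0<d_-\le d_+$, let $\mathcal A$ be the set of positive semidefinite $P\times P$ matrices with diagonal entries in $[d_-,d_+]$. For $\mathbf A\in\mathcal A$, write $\mathbf D(\mathbf A)$ for its diagonal part and $\mathbf B(\mathbf A)$ for its upper triangular part including the diagonal. Set

$$\mathbf G(\mathbf A):=\mathbf I-\mathbf B(\mathbf A)^{-1}\mathbf A.$$

The identity $\mathbf B+\mathbf B^T=\mathbf A+\mathbf D$ implies $\|\mathbf B^{-1}\|\le2/d_-$. Hence $\mathbf G$ is bounded and Lipschitz on $\mathcal A$.

Put $\mathbf A_j:=\mathbf R_{(K-j)P}/K$. By (a1), these matrices lie in a set $\mathcal A$ that does not depend on $K$. Up to errors $O(b_N^2/K)$, the matrices $\mathbf L_{K-j-1}^T/K$ and $\mathbf U_{K-j}^T/K$ equal $\mathbf B(\mathbf A_j)$ and $\mathbf A_j-\mathbf B(\mathbf A_j)$, respectively. Therefore

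$$\begin{gathered}\mathbf z_{j+1}=(\mathbf G(\mathbf A_j)+\mathbf E_j)\mathbf z_j,\qquad\|\mathbf E_j\|\le\epsilon,\\ \mathbf A_0\succeq\cdots\succeq\mathbf A_J\succeq\mu\mathbf I,\qquad\|\mathbf A_j-\mathbf A_{j+1}\|\le\epsilon,\end{gathered}\tag{17}$$

with $\epsilon=Cb_N^2/K$ and $\mu=cK^{\gamma-1}$. By assumption, $\epsilon/\mu\to0$.

**Lemma 1.** *For each $a>a_P$ there are $\eta,c,C>0$, depending only on $P$, $d_\pm$, and $a$, with the following property. If $\mathbf A_j\in\mathcal A$, $\|\mathbf z_0\|=1$, and (17) holds with $0<\epsilon\le\eta\mu$, then for $0\le j\le J$*

$$\|\mathbf z_j\|\le C\Gamma e^{-c\mu j},\qquad\|\mathbf z_j\|_{\mathbf A_j}\le\frac{C\Gamma e^{-c\mu j}}{\sqrt{j+1}},\qquad\Gamma:=\Big(1+\frac{\sqrt\epsilon}\mu\Big)^a.\tag{18}$$

### B. Skew-Symmetric Part of a Sweep

The dimension enters through the next lemma. It is a form of the isoperimetric inequality for polygons, and its proof uses the classical finite Fourier argument [10].

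**Lemma 2.** *Let $\mathbf A\succeq\mathbf 0$ have unit diagonal, and let $\mathbf S:=\mathbf B(\mathbf A)-\mathbf B(\mathbf A)^T$. For all $\mathbf x,\mathbf y\in\mathbb R^P$,*

$$|\mathbf x^T\mathbf S\mathbf y|\le\cot(\pi/P)\|\mathbf x\|\|\mathbf y\|+\sqrt P\big(\|\mathbf x\|_{\mathbf A}\|\mathbf y\|+\|\mathbf x\|\|\mathbf y\|_{\mathbf A}\big).$$

*Proof:* Let $\Sigma(p,p'):=\operatorname{sgn}(p'-p)$. If $\zeta^P=1$ and $\zeta\ne1$, summing geometric series gives

$$\sum_{p'=1}^P\Sigma(p,p')\zeta^{p'}=\frac{1+\zeta}{1-\zeta}\,\zeta^p-\frac{2\zeta}{1-\zeta}.$$

Thus the Fourier basis diagonalizes the compression of $\boldsymbol\Sigma$ to $\mathbf 1^\perp$, and this compression has norm $\cot(\pi/P)$. Since $\|\boldsymbol\Sigma\|\le P$, separating the components along $\mathbf 1$ gives

$$|\mathbf x^T\boldsymbol\Sigma\mathbf y|\le\cot(\pi/P)\|\mathbf x\|\|\mathbf y\|+\sqrt P\big(|\mathbf 1^T\mathbf x|\|\mathbf y\|+\|\mathbf x\||\mathbf 1^T\mathbf y|\big).$$

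Write $\mathbf A=\mathbf F^T\mathbf F$, and set $x_l(p):=F(l,p)x(p)$ and $y_l(p):=F(l,p)y(p)$. Then

$$\mathbf x^T\mathbf S\mathbf y=\sum_l\mathbf x_l^T\boldsymbol\Sigma\mathbf y_l,\qquad\sum_l\|\mathbf x_l\|^2=\|\mathbf x\|^2,\qquad\sum_l(\mathbf 1^T\mathbf x_l)^2=\|\mathbf x\|_{\mathbf A}^2,$$

and likewise for $\mathbf y$. Apply the preceding bound to each pair $\mathbf x_l,\mathbf y_l$, and sum using the Cauchy–Schwarz inequality. ∎

### C. Dissipation and the Initial Steps

Turn to the proof of Lemma 1. If some $\mathbf z_j$ vanishes, so do all later ones, so assume that none does. Write

$$\mathbf B_j:=\mathbf B(\mathbf A_j),\quad\mathbf D_j:=\mathbf D(\mathbf A_j),\quad\boldsymbol\Delta_j:=\mathbf z_{j+1}-\mathbf z_j,\quad V_j:=\|\mathbf z_j\|^2_{\mathbf A_j},\quad W_j:=\|\mathbf z_j\|_{\mathbf D_j}^2.$$

Note that $\mu\le d_+$, so $\epsilon\le C\eta$. By (17),

$$\mathbf B_j\boldsymbol\Delta_j=-\mathbf A_j\mathbf z_j+\mathbf B_j\mathbf E_j\mathbf z_j,\qquad\epsilon\|\mathbf z_j\|\le\eta\|\mathbf A_j\mathbf z_j\|.$$

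For small $\eta$, the norms $\|\boldsymbol\Delta_j\|$ and $\|\mathbf A_j\mathbf z_j\|$ are therefore comparable, and

$$\epsilon\|\mathbf z_j\|\le C\eta\|\boldsymbol\Delta_j\|,\qquad\mathbf B_j\boldsymbol\Delta_j=-\mathbf A_j\mathbf z_j+O(\eta\|\boldsymbol\Delta_j\|).\tag{19}$$

Using $\mathbf A_{j+1}\preceq\mathbf A_j$ and $\mathbf B_j+\mathbf B_j^T-\mathbf A_j=\mathbf D_j$,

$$V_{j+1}\le V_j+2\boldsymbol\Delta_j^T\mathbf A_j\mathbf z_j+\|\boldsymbol\Delta_j\|^2_{\mathbf A_j}\le V_j-(1-C\eta)\|\boldsymbol\Delta_j\|_{\mathbf D_j}^2.\tag{20}$$

Hence $V_{j+1}\le V_j-c\|\mathbf A_j\mathbf z_j\|^2$. The quantity $\|\mathbf A_j\mathbf z_j\|^2$ is at least $\mu V_j$, and also at least $V_j^2/\|\mathbf z_j\|^2$. The latter gives $1/V_{j+1}\ge1/V_j+c/\|\mathbf z_j\|^2$. Consequently,

$$V_{j+1}\le e^{-c\mu}V_j,\qquad V_j\le\frac C{j+1}\max_{l\le j}\|\mathbf z_l\|^2.\tag{21}$$

Next, the powers of $\mathbf G=\mathbf G(\mathbf A)$ are bounded uniformly over $\mathcal A$. For complex $|\zeta|>1$,

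$$\zeta\mathbf I-\mathbf G=(\zeta-1)\mathbf B^{-1}\Big(\mathbf B+\frac{\mathbf A}{\zeta-1}\Big).$$

The last factor has Hermitian part

$$\frac{\mathbf D}2+\frac{|\zeta|^2-1}{2|\zeta-1|^2}\mathbf A\succeq\frac{d_-}2\mathbf I,$$

so $\|(\zeta\mathbf I-\mathbf G)^{-1}\|\le C/(|\zeta|-1)$. The Kreiss matrix theorem, in the form proved in [11], states that every $P\times P$ matrix satisfies

$$\sup_{j\ge0}\|\mathbf G^j\|\le eP\sup_{|\zeta|>1}(|\zeta|-1)\|(\zeta\mathbf I-\mathbf G)^{-1}\|.$$

This gives the uniform bound.

Since $\mathbf G(\mathbf A_j)+\mathbf E_j=\mathbf G(\mathbf A_0)+O((j+1)\epsilon)$, variation of constants yields

$$\|\mathbf z_j\|\le C+C\epsilon\sum_{l<j}(l+1)\|\mathbf z_l\|.$$

Let $j_0:=\lceil\epsilon^{-1/2}\rceil$. Gronwall's inequality and (21) show that, for indices not exceeding $J$,

$$\|\mathbf z_j\|\le C\quad(j\le j_0),\qquad V_j\le C\sqrt\epsilon\quad(j\ge j_0).\tag{22}$$

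### D. A Nonquadratic Lyapunov Function

It suffices to treat $a_P<a<1/2$. Put $q:=1/(2a)-1>0$. The inequality $a>a_P$ is equivalent to

$$q\,\frac{1-\varsigma}{2\varsigma}<1.\tag{23}$$

The claim is that, for a sufficiently large integer $M$ and then a sufficiently small $\eta$,

$$W_{j+M}^qV_{j+M}\le W_j^qV_j\quad\text{whenever }j_0\le j\le J-M\text{ and }W_j\ge1.\tag{24}$$

Weighting an energy by a power of the norm, subject to an angle condition such as (23), parallels the theory of $L^p$-dissipativity [12].

Fix such a $j$. Replace every $\mathbf z_l$ by $\mathbf D_j^{1/2}\mathbf z_l/\sqrt{W_j}$, and every $\mathbf A_l$ by $\mathbf D_j^{-1/2}\mathbf A_l\mathbf D_j^{-1/2}$. This preserves the inequality to be proved, and changes only the constants in (19) and (20). Dropping the subscript $j$, one now has $\mathbf D=\mathbf I$, $\|\mathbf z\|=1$, and $V\le C\sqrt\eta$ by (22).

In the proof of (24), constants do not depend on $M$ or $\eta$. The symbol $o(1)$ denotes a quantity that becomes uniformly small when first $M$ is taken large and then $\eta$ small. Define

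$$\tau^2:=\frac1M\sum_{l=j}^{j+M-1}\|\boldsymbol\Delta_l\|^2,\qquad\mathbf u:=\frac{\mathbf z_{j+M}-\mathbf z}M,$$

so that $\|\mathbf u\|\le\tau$. Within the block, $\|\mathbf A_l-\mathbf A\|\le CM\epsilon$. Thus (20) and (19) imply

$$V_{j+M}\le V-(1-o(1))M\tau^2,\tag{25}$$

$$\mathbf B\boldsymbol\Delta_l=-\mathbf A\mathbf z_l+O(M\eta\|\boldsymbol\Delta_l\|),\qquad j\le l<j+M.\tag{26}$$

Equation (26) has two consequences. First, when $M\eta\le1$,

$$\|\mathbf A\mathbf z_l\|+\|\mathbf A\mathbf z_{l+1}\|\le C\|\boldsymbol\Delta_l\|\le C\sqrt M\tau.$$

Applying this at both ends of the block gives $\|\mathbf A\mathbf u\|\le C\tau/\sqrt M$, and hence $\|\mathbf u\|_{\mathbf A}=o(1)\tau$.

Second, multiply (26) by $\mathbf z^T$ and average over $l$. Since $\|\mathbf z_l-\mathbf z\|\le M\tau$ and $\|\mathbf A\mathbf z\|\le C\sqrt V\le C\eta^{1/4}$, the result is

$$V=-\mathbf z^T\mathbf B\mathbf u+o(1)\tau.$$

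Decompose $\mathbf u=\alpha\mathbf z+\mathbf y$ with $\mathbf y\perp\mathbf z$. Then $\alpha^2+\|\mathbf y\|^2\le\tau^2$ and $\|\mathbf y\|_{\mathbf A}\le\|\mathbf u\|_{\mathbf A}+|\alpha|\sqrt V=o(1)\tau$. Substituting $2\mathbf B=\mathbf I+\mathbf A+\mathbf S$, using $\mathbf z^T\mathbf S\mathbf z=0$, and applying Lemma 2 gives

$$2V\le-\alpha+\cot(\pi/P)\|\mathbf y\|+o(1)\tau.$$

The quadratic form $-\alpha^2+\cot(\pi/P)\alpha t$ in $(\alpha,t)$ has largest eigenvalue $(1-\varsigma)/(2\varsigma)$. For $\alpha\ge0$, it follows that

$$2\alpha V\le\Big(\frac{1-\varsigma}{2\varsigma}+o(1)\Big)\tau^2.\tag{27}$$

For $\alpha<0$, (27) is immediate.

Because $\mathbf D_{j+M}\preceq\mathbf I$, one has $W_{j+M}\le1+2M\alpha+M^2\tau^2$. Combine this with (25), (27), $MV=o(1)$, and $1+t\le e^t$ to obtain

$$\frac{W_{j+M}^qV_{j+M}}{V}\le\exp\left\{\frac{M\tau^2}V\Big(q\,\frac{1-\varsigma}{2\varsigma}-1+o(1)\Big)\right\}.$$

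By (23), this proves (24). Now fix $M$ and $\eta$, and return to the original variables.

Consider the grid $j_0,j_0+M,j_0+2M,\ldots$ within $[0,J]$. Over $M$ or fewer steps, $\|\mathbf z_j\|$ grows by at most a constant factor. Suppose that $W_j\ge1$ at a grid point $j$. Let $j'$ be the earliest grid point such that $W_l\ge1$ at all grid points $l$ from $j'$ to $j$. Either $j'=j_0$ or $W_{j'-M}<1$, so $W_{j'}\le C$. By (24) and (22),

$$c\mu W_j^{q+1}\le W_j^qV_j\le W_{j'}^qV_{j'}\le C\sqrt\epsilon.$$

Since $2(q+1)=1/a$, it follows that $\|\mathbf z_j\|\le C\Gamma$ on the grid. Together with (22), this gives the same bound for all $j\le J$.

Apply the second bound in (21) at $\lfloor j/2\rfloor$, and the first from there to $j$. This gives the second inequality in (18). The first inequality follows from $\|\mathbf z_j\|\le C\Gamma$ when $j\le1/\mu$, and from $\|\mathbf z_j\|^2\le V_j/\mu$ otherwise. Lemma 1 is proved.

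### E. Error Bound

Take $J=\lfloor K/2\rfloor$. Choose the unit vector $\mathbf z_0$ so that the left side of (16) equals $\|\mathbf L_K\mathbf e_K\|$, which is at least $cK\|\mathbf e_K\|$. With $g_k:=\sum_{n\in\mathcal I_k}\|v_n\mathbf h_n\|$,

$$\|\mathbf f_k-\mathbf s_{kP}\|\le C(g_k+\bar\lambda_N),\qquad|\mathbf z_j^T\mathbf s_{(K-j)P}|\le\sqrt K\,\|\mathbf z_j\|_{\mathbf A_j}\nu_N.$$

Lemma 1 and (16) now give

$$\|\mathbf e_K\|\le\frac{C\Gamma}K\sum_{j<J}e^{-c\mu j}\Big(\nu_N\sqrt{\frac K{j+1}}+\bar\lambda_N+g_{K-j}\Big)+C\Gamma e^{-cK^\gamma}\|\mathbf e_{\lceil K/2\rceil}\|.$$

The first two sums are at most $C\nu_N\sqrt{K/\mu}$ and $C\bar\lambda_N/\mu$. By the Cauchy–Schwarz inequality and (10), the third is at most

$$C\min\Big\{\mu^{-1}\max_{k\le K}g_k,\ \mu^{-1/2}\Big(\sum_{k\le K}g_k^2\Big)^{1/2}\Big\}\le C\nu_NK^{1-\gamma/2}.$$

Let $\beta_K$ be the expression inside $O(\cdot)$ in (11). Since $\Gamma$ grows at most polynomially,

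$$\|\mathbf e_K\|\le C\beta_K+o(1)\|\mathbf e_{\lceil K/2\rceil}\|\qquad(K\to\infty).$$

Monotonicity of $b_N$, $\bar\lambda_N$, and the maxima and the sum in (10) gives $\beta_{\lceil K/2\rceil}\le C\beta_K$. Induction then shows that $\|\mathbf e_K\|/\beta_K$ is bounded, which is (11). ∎

The same argument without the noise terms shows that, for $\ell\ge0$ and any sequence $\{\mathbf d_k\}$,

$$\mathbf L_k\mathbf d_k+\mathbf U_k\mathbf d_{k-1}=O(k^\ell)\quad\Longrightarrow\quad\|\mathbf d_K\|=O(\Gamma K^{\ell-\gamma}).\tag{28}$$

## Appendix B
## Proof of Proposition 3

Matrices close to $\mathbf 1\mathbf 1^T$ are known to make batch cyclic coordinate descent slow [13]. Here an increasing, rotating perturbation of $\mathbf 1\mathbf 1^T$ is used to make the online recursion unstable. The four stages construct this perturbation, realize it with bounded regressors, follow the adjoint recursion, and bound the effect of the noise from below.

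### A. An Expanding Spiral

Put

$$a:=a_P,\qquad\phi:=\frac\pi2-\frac\pi P,\qquad\omega:=\frac12\tan\frac\phi2>0,\qquad\chi:=\frac1{2\varsigma(1+\varsigma)}.$$

Since $\cos\phi=\varsigma$ and $1-e^{2\pi\mathrm i/P}=2\varsigma e^{-\mathrm i\phi}$, the half-angle formulas give

$$a=2\omega^2,\qquad\chi(1-e^{2\pi\mathrm i/P})=\tfrac12(1-2\mathrm i\omega)^2.\tag{29}$$

For $\zeta\in\mathbb C$, let $\iota(\zeta)\in\mathbb R^P$ have entries $\sqrt{2/P}\operatorname{Re}(\zeta e^{2\pi\mathrm ip/P})$. As $P\ge3$, this is a real-linear isometry onto a plane $\mathcal V\subset\mathbf 1^\perp$. Let $\mathbf T$ be the cyclic shift, $(\mathbf T\mathbf x)(p):=x(p+1)$ with indices modulo $P$. It acts on $\mathcal V$ as multiplication by $e^{2\pi\mathrm i/P}$.

For $t>0$, define $\boldsymbol\Omega(t)$ to be $(\chi/t)\mathbf I$ on $\mathcal V^\perp$, and on $\mathcal V$ set

$$\boldsymbol\Omega(t)\iota(\zeta):=\frac\chi t\,\iota\Big(\zeta-\frac{t^{2\mathrm i\omega}}{1-2\mathrm i\omega}\bar\zeta\Big).$$

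A real-linear map $\zeta\mapsto d\bar\zeta$ is symmetric, with eigenvalues $\pm|d|$. Hence $\boldsymbol\Omega(t)$ is symmetric, and $(c/t)\mathbf I\preceq\boldsymbol\Omega(t)\preceq(C/t)\mathbf I$. Differentiation gives $\|\boldsymbol\Omega'(t)\|\le C/t^2$ and

$$-\iota(\zeta)^T\boldsymbol\Omega'(t)\iota(\zeta)=\frac{2\chi}{t^2}\big(\operatorname{Im}(\zeta t^{-\mathrm i\omega})\big)^2.\tag{30}$$

In particular, $\boldsymbol\Omega'(t)\preceq\mathbf 0$.

Consider the differential equation

$$\dot{\mathbf u}=-(\mathbf I-\mathbf T)\boldsymbol\Omega(t)\mathbf u.\tag{31}$$

Both $\mathcal V$ and $\mathcal V^\perp$ are invariant. On $\mathcal V^\perp$ the norm does not increase, because $\mathbf T$ is orthogonal. On $\mathcal V$, substitute $\mathbf u=\iota(t^{\mathrm i\omega}(\xi_1+\mathrm i\xi_2))$ with real $\xi_1,\xi_2$. By (29), the equation becomes

$$t\dot\xi_1=a\xi_1-2\omega\xi_2,\qquad t\dot\xi_2=(a-1)\xi_2.$$

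Thus $\iota(t^{a+\mathrm i\omega})$ solves (31), and the transition matrix of (31) satisfies

$$\|\boldsymbol\Phi(t,t')\|\le C(t/t')^a,\qquad t\ge t'>0.\tag{32}$$

### B. Regressors

Choose integers $0=K_0<K_1<\cdots$, and let $J_l:=\lfloor K_l^{1-\gamma}\rfloor$. Set $\mathbf Q_0:=\mathbf 0$. For $l\ge1$, define the $l$th *episode* by

$$\mathbf Q_{K_l-j}:=K_l\,\boldsymbol\Omega(\sqrt{K_l}+j),\qquad0\le j\le J_l.$$

The eigenvalues of $\mathbf Q_{K_l-J_l}$ lie between $cK_l^\gamma$ and $CK_l^\gamma$. Each $K_l$ can therefore be taken so large that

$$J_l\le K_l/2,\qquad(K_l-J_l)^\gamma\ge2K_{l-1}^\gamma,\qquad\mathbf Q_{K_l-J_l}\succeq\mathbf Q_{K_{l-1}}.$$

Between $K_{l-1}$ and $K_l-J_l$, interpolate $\mathbf Q_k$ affinely in the variable $k^\gamma$. Then, for all $k\ge1$,

$$\mathbf 0\preceq\mathbf Q_k-\mathbf Q_{k-1}\preceq C\mathbf I,\qquad\mathbf Q_k\succeq ck^\gamma\mathbf I.$$

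Within an episode, these inequalities follow from the bounds on $\boldsymbol\Omega$ and $\boldsymbol\Omega'$. Between episodes, they follow from the bounds at the endpoints.

Let the regressors of cycle $k$ be the $P$ columns of $(\mathbf 1\mathbf 1^T+\mathbf Q_k-\mathbf Q_{k-1})^{1/2}$. They are bounded, and

$$\mathbf R_{kP}=k\mathbf 1\mathbf 1^T+\mathbf Q_k.$$

Hence (a1) and (a2) hold.

### C. Adjoint Recursion During an Episode

Write $K=K_l$, $J=J_l$, and $t_j:=\sqrt K+j$. Asymptotic statements below refer to $K\to\infty$. Note that $t_0=o(J)$ because $\gamma<1/2$. Start the adjoint recursion at $\mathbf z_0:=\iota(t_0^{a+\mathrm i\omega})$.

Here $\mathbf A_j=(1-j/K)\mathbf 1\mathbf 1^T+\boldsymbol\Omega(t_j)$. The map $\mathbf G$ is invariant under positive scaling, and $\boldsymbol\Omega(t_j)/(1-j/K)=\boldsymbol\Omega(t_j)+O(1/K)$. Thus (17) becomes

$$\mathbf z_{j+1}=\big[\mathbf G(\mathbf 1\mathbf 1^T+\boldsymbol\Omega(t_j))+O(1/K)\big]\mathbf z_j.$$

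For $\mathbf B:=\mathbf B(\mathbf 1\mathbf 1^T)$, one has $(\mathbf B^{-1}\mathbf x)(p)=x(p)-x(p+1)$ when $p<P$, and $(\mathbf B^{-1}\mathbf x)(P)=x(P)$. Consequently,

$$\boldsymbol\Pi:=\mathbf G(\mathbf 1\mathbf 1^T)=\mathbf I-\boldsymbol\delta_P\mathbf 1^T,\qquad\boldsymbol\Pi\mathbf B^{-1}=\mathbf I-\mathbf T.$$

For small $\boldsymbol\Omega$ and $\mathbf u\perp\mathbf 1$,

$$\mathbf G(\mathbf 1\mathbf 1^T+\boldsymbol\Omega)\mathbf u=\mathbf u-\mathbf B^{-1}\boldsymbol\Omega\mathbf u+O(\|\boldsymbol\Omega\|^2\|\mathbf u\|),\qquad\mathbf G(\mathbf 1\mathbf 1^T+\boldsymbol\Omega)\boldsymbol\delta_P=O(\|\boldsymbol\Omega\|).$$

Decompose $\mathbf z_j=\mathbf u_j+\alpha_j\boldsymbol\delta_P$, where $\mathbf u_j:=\boldsymbol\Pi\mathbf z_j\perp\mathbf 1$ and $\alpha_j:=\mathbf 1^T\mathbf z_j$. Then, for a constant $C_0$,

$$\mathbf u_{j+1}=[\mathbf I-(\mathbf I-\mathbf T)\boldsymbol\Omega(t_j)]\mathbf u_j+O\big((t_j^{-2}+K^{-1})\|\mathbf u_j\|+t_j^{-1}|\alpha_j|\big),$$

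$$|\alpha_{j+1}|\le C_0t_j^{-1}(\|\mathbf u_j\|+|\alpha_j|).$$

Since $\alpha_0=0$, induction gives $|\alpha_j|\le4C_0\|\mathbf u_j\|/t_j$ for large $K$. Indeed, this bound implies both $|\alpha_{j+1}|\le2C_0\|\mathbf u_j\|/t_j$ and $\|\mathbf u_{j+1}\|/t_{j+1}\ge\|\mathbf u_j\|/(2t_j)$.

As $\boldsymbol\Phi(t+1,t)=\mathbf I-(\mathbf I-\mathbf T)\boldsymbol\Omega(t)+O(t^{-2})$, it follows that

$$\mathbf u_{j+1}=\boldsymbol\Phi(t_{j+1},t_j)\mathbf u_j+O\big((t_j^{-2}+K^{-1})\|\mathbf u_j\|\big).$$

Variation of constants and (32) yield

$$t_j^{-a}\|\mathbf u_j-\iota(t_j^{a+\mathrm i\omega})\|\le C\sum_{j'<j}(t_{j'}^{-2}+K^{-1})\,t_{j'}^{-a}\|\mathbf u_{j'}\|.$$

The coefficients $t_{j'}^{-2}+K^{-1}$ sum to $O(K^{-1/2}+K^{-\gamma})=o(1)$. Hence $\max_jt_j^{-a}\|\mathbf u_j\|\le2$ for large $K$, and uniformly for $0\le j\le J$,

$$\mathbf z_j=\iota(t_j^{a+\mathrm i\omega})+o(t_j^a).$$

Summing, and using $t_0=o(J)$, gives

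$$\boldsymbol\psi_j:=\sum_{j'<j}\mathbf z_{j'}=\iota\Big(\frac{t_j^{1+a+\mathrm i\omega}}{1+a+\mathrm i\omega}\Big)+o(J^{1+a}).$$

The number $1/(1+a+\mathrm i\omega)$ is not real. Integrating (30) over $[t_j,t_{j+1}]$, and bounding the error terms with $\|\boldsymbol\Omega'\|=O(J^{-2})$, therefore shows that

$$\boldsymbol\psi_j^T(\mathbf Q_{K-j}-\mathbf Q_{K-j-1})\boldsymbol\psi_j\ge cKJ^{2a},\qquad J/2\le j<J.\tag{33}$$

### D. Amplification of the Noise

First let $\{\lambda_n\}$ be deterministic and the weights equal one. Let $\mathbf f_k^o$ be the vector $\mathbf f_k$ with $\theta_n$ replaced by $\operatorname{sgn}x_o(p_n)$, and define

$$Y_K:=\frac1{K\|\mathbf z_0\|}\Big(\sum_{j<J}\mathbf z_j^T\mathbf f^o_{K-j}+\mathbf z_J^T\mathbf L_{K-J}\mathbf e_{K-J}\Big).$$

By (16), $|Y_K|\le C\|\mathbf e_K\|$ whenever $\mathbf f_k=\mathbf f_k^o$ throughout the episode.

Given the noise up to time $(K-J)P$, the variable $Y_K$ is Gaussian. For $n\in\mathcal I_{K-j}$ with $j<J$, the coefficient of $v_n$ inside the parentheses is $\mathbf h_n^T\boldsymbol\psi_j+O(J^a)$. Moreover,

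$$\sum_{n\in\mathcal I_k}\mathbf h_n\mathbf h_n^T\succeq\mathbf Q_k-\mathbf Q_{k-1}.$$

By (33), for $J/2\le j<J$ and large $K$, the squared coefficients in cycle $K-j$ sum to at least $cKJ^{2a}$. Since $\|\mathbf z_0\|^2=K^a$, the conditional variance of $Y_K$ is at least

$$\frac{c\,J^{1+2a}}{K^{1+a}}\ge cK^{-\gamma+a(1-2\gamma)}=cK^{-2\rho}.$$

For every $H>0$, the conditional probability of $K^\rho|Y_K|>H$ is thus bounded away from zero over all late episodes, whatever the conditional mean. Each such event is determined before the next episode starts. The conditional Borel–Cantelli lemma [8, Cor. 2.3] gives

$$\limsup_{l\to\infty}K_l^\rho|Y_{K_l}|=\infty\quad\text{w.p. 1.}\tag{34}$$

If $\lambda_n\equiv0$, then $\mathbf f_k=\mathbf f_k^o$, and (34) proves (13). For general penalties and weights as in part i), let $\mathbf d_k$ be the difference between the penalized and unpenalized iterates at time $kP$. It satisfies the hypothesis of (28). For $a'>a_P$ sufficiently close to $a_P$,

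$$\|\mathbf d_K\|=O\big(K^{a'(1/2-\gamma)+\ell-\gamma}\big)=o(K^{-\rho}),$$

because $\ell<\gamma/2$. This proves part i).

In part ii), on the event $\hat{\mathbf x}_N\to\mathbf x_o$ the iterates eventually have the signs of $\mathbf x_o$. Then $\mathbf f_k=\mathbf f_k^o$ for all large $k$, so $Y_{K_l}\to0$. Since $\rho\le0$, (34) shows that this event has probability zero. ∎

## Appendix C
## Proof of Proposition 4

### A. One Double Sweep

Work on a realization satisfying the hypotheses and (6). Block $k$ now consists of the $2P$ instants ending at $2kP$. Let $\mathbf e_k:=\hat{\mathbf x}_{2kP}-\mathbf x_o$ and $\bar m_k:=m_{2kP}$. Let $g_k$ be the sum of $\|v_n\mathbf h_n\|$ over the block, and $\Lambda_k$ the largest $\lambda_n$ in it. By (6), $\sum_{k\le K}g_k^2=O(K)$.

For large $k$, abbreviate $\mathbf R:=\mathbf R_{2kP}$, $\mathbf s:=\mathbf s_{2kP}$, $\mathbf B:=\mathbf B(\mathbf R)$, and $\mathbf D:=\mathbf D(\mathbf R)$. By (5), an update of coordinate $p$ at time $n$ maps the error $\mathbf e$ to

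$$\mathbf e-\frac{[\mathbf R_n\mathbf e](p)-s_n(p)+\lambda_n\theta_n}{R_n(p,p)}\,\boldsymbol\delta_p.\tag{35}$$

Within the block, $\|\mathbf R_n-\mathbf R\|\le C$ and $\|\mathbf s_n-\mathbf s\|\le g_k$. Also, $\|\mathbf s\|\le C\sqrt{k\log k}$. Replace $(\mathbf R_n,\mathbf s_n,\lambda_n)$ by $(\mathbf R,\mathbf s,0)$ in all $2P$ updates, and call the resulting error $\tilde{\mathbf e}$. The linear parts of (35) are uniformly bounded by (a1), so

$$\|\mathbf e_k-\tilde{\mathbf e}\|\le\frac Ck\big(\|\mathbf e_{k-1}\|+1+g_k+\Lambda_k\big).\tag{36}$$

The frozen forward sweep is $\mathbf e\mapsto\mathbf e-\mathbf B^{-T}(\mathbf R\mathbf e-\mathbf s)$, and the backward sweep has $\mathbf B^{-1}$ in place of $\mathbf B^{-T}$. Their composition is

$$\tilde{\mathbf e}=\mathbf e_{k-1}-\mathbf H_k^{-1}(\mathbf R\mathbf e_{k-1}-\mathbf s),$$

where

$$\mathbf H_k:=\mathbf B^T\mathbf D^{-1}\mathbf B=\mathbf R+(\mathbf B-\mathbf D)^T\mathbf D^{-1}(\mathbf B-\mathbf D)\succeq\mathbf R.$$

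Expanding the square and using $\mathbf H_k^{-1}\preceq\mathbf R^{-1}$ gives

$$\|\tilde{\mathbf e}\|^2_{\mathbf H_k}\le\|\mathbf e_{k-1}\|_{\mathbf H_k}^2-\|\mathbf e_{k-1}\|_{\mathbf R}^2+\mathbf s^T\mathbf R^{-1}\mathbf s.\tag{37}$$

### B. Convergence

By (a1) and the bound on $\mathbf B^{-1}$ in Appendix A, $c\mathbf I\preceq\mathbf H_k/k\preceq C\mathbf I$. Since the regressors are bounded, $\|\mathbf H_k/k-\mathbf H_{k-1}/(k-1)\|\le C/k$. Put $Z_k:=\|\mathbf e_k\|_{\mathbf H_k}^2/k$. From (37) and (6),

$$\frac{\|\tilde{\mathbf e}\|^2_{\mathbf H_k}}k\le\Big(1+\frac Ck-\frac{c\bar m_k}k\Big)Z_{k-1}+\frac{C\log k}k.$$

Combine this with (36) through $(x+y)^2\le(1+\vartheta)x^2+(1+1/\vartheta)y^2$, taking $\vartheta$ to be a small constant multiple of $\bar m_k/k$. Since $\bar m_k\to\infty$ and $\bar m_k\le Ck$, for large $k$ this gives

$$Z_k\le(1-\alpha_k)Z_{k-1}+C\alpha_k\Big(\frac{\log k}{\bar m_k}+\frac{\Lambda_k^2}{\bar m_k^2}\Big)+\frac{Cg_k^2}{k\bar m_k},\qquad\alpha_k:=\frac{c\bar m_k}k\in(0,1).\tag{38}$$

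In particular, $Z_k\le Z_{k-1}+C(1+g_k^2)$, so $Z_k=O(k)$.

Let $K:=\lfloor N/(2P)\rfloor$, and iterate (38) over $K/2<k\le K$. For large $N$, all these blocks lie in $[N/3,N]$. Use $\sum_k\alpha_k\prod_{l>k}(1-\alpha_l)\le1$, the monotonicity of $\bar m_k$, and $\sum_{k\le K}g_k^2=O(K)$. The result is

$$Z_K\le CK\exp(-c\bar m_{\lfloor K/2\rfloor})+C\varepsilon_N^2.$$

The first term decays faster than any power of $N$, because $\bar m_k/\log k\to\infty$. On the other hand, $\varepsilon_N^2\ge c/N$. Hence $\|\mathbf e_K\|=O(\varepsilon_N)$.

Fewer than $2P$ updates remain up to time $N$. By (35), each multiplies the error norm by at most a constant and adds at most $C(\|\mathbf s_n\|+\lambda_n)/n\le C\varepsilon_N$. This proves (14), and $\varepsilon_N\to0$ by hypothesis. ∎
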